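# Uncoordinated Max-Min SIR Power Control in Multicell Downlink - Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The max-min weighted SIR algorithm of Cai, Quek and Tan converges geometrically when all base stations normalize their powers by a common factor. Its cheaper variants, in which a base station hears from only some of the others or from none, were proposed without a convergence proof. This paper shows that no algorithm can tell when these variants converge from equal powers. The results assume exact arithmetic and freely chosen rational gains. First, we show that two uncoordinated cells exactly reproduce any orbit that a polynomial map with rational coefficients keeps in the unit cube. Next, we encode the halting problem in two cells with a fixed, very large number of users. If the machine halts, the powers converge geometrically to the global optimum. Otherwise they do not converge, and the minimum SIR is below any prescribed fraction of the optimum more than half of the time. Then, we extend undecidability to every coordination pattern in which even one base station misses the factor of one other. Finally, we show that without in-cell interference two uncoordinated cells always converge, while convergence of three is undecidable.**

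## I. Introduction

This paper asks how much coordination is needed to guarantee convergence of max-min power control in a multicell downlink. Cai, Quek and Tan [1] maximize the minimum weighted signal-to-interference-plus-noise ratio (SIR) under per-cell power budgets by a two-step iteration. Each stream scales its power by the inverse of its weighted SIR. Each base station then computes the effective normalization factor (ENF) that would restore its own budget, and all stations apply the smallest ENF. Because a network-wide minimum causes latency, [1] also proposes *partial coordination*, which takes the minimum over nearby stations, and *no coordination*, in which each station applies its own ENF. Both are simulated there, and a footnote records that their convergence is unproved.

The fully coordinated iteration is well understood through concave Perron-Frobenius theory [2]. Later work treats beamforming [3], base station association [4] and statistical utilities [5]. Geometric convergence is also known for unnormalized positive concave maps that have a fixed point [6]. These fixed-point arguments use a single normalization factor or none. With two factors, one might still hope for a checkable condition that separates the convergent cases from the rest. We show that there is none.

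Undecidability has a long history in dynamics. It is known for closed-form analytic maps [7], saturated linear systems [8], polynomial flows on spheres [9] and positivity of polynomial iterations [10]. The closest work is [11], which embeds the flow of [9] in continuous-time replicator dynamics. From it and from Tao [12] we take the strategy of embedding a general class of systems in a special one. In communications, uncomputability has been shown for Gaussian network capacity [13]. We know of no earlier undecidability result for a power control iteration with fixed channels.

The obstacle here is the rigidity of the iteration. Gains are nonnegative, noise is strictly positive, and there is no threshold or saturation. With two cells, each step is one affine map followed by division by two scalars, however many users there are. With one scalar, the same iteration always converges.

In Section III, we show that two scalars suffice to run a general multi-affine recurrence. In Section IV, we use such recurrences to iterate polynomial maps, and we deduce undecidability. In Section V, we show that full coordination is the only pattern of ENF exchange for which convergence is decidable, and we treat networks without in-cell interference.

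We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. The unit cube is $\{\|\mathbf x\|\le1\}$. A polynomial is *multi-affine* if it has degree at most one in each variable. Its value at a point $\mathbf u$ of the unit cube is its expectation over independent signs with means $u_i$. In particular, its extreme values on the cube occur at vertices.

## II. System Model

We use the model of [1] with fixed beamformers. There are $J$ cells. Cell $j$ serves the streams in $\mathcal I_j$, one per user, and has unit power budget. Stream $l$ has priority $\beta_l>0$, noise power $n_l>0$, direct gain $G_{ll}>0$ and cross gains $G_{li}\ge0$. Its weighted SIR is $p_l/f_l(\mathbf p)$, where

$$f_l(\mathbf p)=\frac{\beta_l}{G_{ll}}\Big(\sum_{i\ne l}G_{li}p_i+n_l\Big)=(\mathbf A\mathbf p+\mathbf b)_l. \tag{1}$$

A *network* is thus a matrix $\mathbf A\ge\mathbf 0$ with zero diagonal, together with a vector $\mathbf b>\mathbf 0$. The objective is $\tau(\mathbf p)=\min_l p_l/f_l(\mathbf p)$.

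Every such pair occurs in a multi-antenna downlink with equal priorities. Take $\mathbf G=\mathbf I+\mathbf A$ and $\mathbf n=\mathbf b$. Let station $j$ use the standard basis vectors as beams, and let its channel to user $l$ be $(\sqrt{G_{li}})_{i\in\mathcal I_j}$.

A *coordination pattern* gives each station $j$ a set $\mathcal N_j\ni j$ of stations whose ENFs it receives. The iteration of [1, Sec. V] is

$$p_l^{(n+1)}=f_l(\mathbf p^{(n)})\min_{k\in\mathcal N_j}e_k(\mathbf p^{(n)})\quad(l\in\mathcal I_j),\qquad e_k(\mathbf p)=\frac1{\sum_{i\in\mathcal I_k}f_i(\mathbf p)}. \tag{2}$$

The pattern is *complete* if every $\mathcal N_j$ contains all stations. The iteration is *uncoordinated* if $\mathcal N_j=\{j\}$ for all $j$. Starting from *equal powers* means $p_l^{(0)}=1/|\mathcal I_j|$ for $l\in\mathcal I_j$.

For the complete pattern, (2) converges geometrically from every initial point to one vector $\mathbf p_*$, which maximizes $\tau$ under the budgets [1, Theorem 4]. We write $\tau_*=\tau(\mathbf p_*)$.

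## III. Multi-Affine Recurrences with Two Cells

Fix a multi-affine polynomial $g$ in $m$ variables with rational coefficients, and a rational $\theta\in(0,1)$. Assume that $|g|\le\theta$ on the unit cube. The recurrence $y_n=g(y_{n-1},\dots,y_{n-m})$ acts on windows $\mathbf u\in\mathcal U=[-\theta,\theta]^m$ by

$$\sigma(\mathbf u)=(g(\mathbf u),u_1,\dots,u_{m-1}).$$

We build two uncoordinated cells, labeled $a\in\{+1,-1\}$, that implement $\sigma$. The window is stored as a product distribution on signs. Cell $a$ divides this distribution by $1-ag(\mathbf u)$. Up to a factor common to both cells, this is multiplication by $(1+ag(\mathbf u))/2$, which prepends a new sign with mean $g(\mathbf u)$.

*Linear representation.* Let $\mathbf v$ be a real vector indexed by $\{\pm1\}^m$. For a sign word $\omega$ of length $|\omega|\le m$, let $\mathbf v[\omega]$ be the sum of the entries whose index begins with $\omega$. The empty word gives the sum of all entries, denoted $S(\mathbf v)$. Define

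$$\boldsymbol\pi_{\mathbf u}[\omega]=\prod_{i\le|\omega|}\frac{1+\omega_iu_i}2,\qquad D_a(\mathbf v)=\sum_{|\omega|=m}(1-ag(\omega))\,\mathbf v[\omega].$$

Multi-affinity gives $D_a(\boldsymbol\pi_{\mathbf u})=1-ag(\mathbf u)$. Put $\mathbf v_a(\mathbf u)=\boldsymbol\pi_{\mathbf u}/D_a(\boldsymbol\pi_{\mathbf u})$.

Define a linear map $R$ by $R(\mathbf v_+,\mathbf v_-)[a\omega]=\mathbf v_a[\omega]$ for $|\omega|=m-1$. The same identity then holds for shorter $\omega$, and

$$R(\mathbf v_+(\mathbf u),\mathbf v_-(\mathbf u))=\frac2{1-g(\mathbf u)^2}\,\boldsymbol\pi_{\sigma(\mathbf u)}. \tag{3}$$

*Room for noise.* Let $\gamma=(1-\theta)/4$. For $1\le c\le2$, let

$$\mathcal K_c=\{\mathbf v:\ S(\mathbf v)>0,\ \ \mathbf v[\omega]\ge c\gamma^{|\omega|}S(\mathbf v)\text{ for all nonempty }\omega\}.$$

For $\mathbf u\in\mathcal U$, every factor in $\boldsymbol\pi_{\mathbf u}[\omega]$ is at least $2\gamma$, so $\boldsymbol\pi_{\mathbf u}\in\mathcal K_2$. For nonempty $\omega$ put $\ell_\omega(\mathbf v)=\mathbf v[\omega]-\gamma^{|\omega|}S(\mathbf v)$, and let

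$$\mathcal X_a=\{\mathbf v:\ D_a(\mathbf v)=1,\ \ \ell_\omega(\mathbf v)\ge0\text{ for all nonempty }\omega\}.$$

This set contains every $\mathbf v_a(\mathbf u)$. Adding the two inequalities with $|\omega|=1$ gives $S(\mathbf v)\ge0$, and hence $\mathbf v\ge\mathbf 0$. So $\mathcal X_a$ is a bounded polytope, on which $1/(1+\theta)\le S\le1/(1-\theta)$.

Take any $\mathbf v_\pm\in\mathcal X_\pm$ and let $\mathbf v=R(\mathbf v_+,\mathbf v_-)$. Since $S(\mathbf v)=S(\mathbf v_+)+S(\mathbf v_-)$, these bounds give $S(\mathbf v_a)\ge2\gamma S(\mathbf v)$. Therefore

$$\mathbf v[a\omega]=\mathbf v_a[\omega]\ge\gamma^{|\omega|}S(\mathbf v_a)\ge2\gamma^{|\omega|+1}S(\mathbf v),$$

which shows that

$$R(\mathcal X_+\times\mathcal X_-)\subset\mathcal K_2. \tag{4}$$

*Streams.* Fix a rational $\mathbf u^0\in\mathcal U$. Let $W=2^{m+1}-2$ be the number of nonempty words, and fix an integer $N\ge2W\gamma^{-m-1}$. We give cell $a$ exactly $N$ streams, each associated with a linear form $\lambda_l$. For each nonempty $\omega$, two streams receive the form

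$$\lambda_l=\frac{\ell_\omega}{N\,\ell_\omega(\mathbf v_a(\mathbf u^0))}.$$

The other $N-2W$ streams receive equal forms, chosen so that $\sum_{l\in\mathcal I_a}\lambda_l=D_a$. All $N$ forms then equal $1/N$ at $\mathbf v_a(\mathbf u^0)$.

We have $\ell_\omega(\mathbf v_a(\mathbf u^0))\ge\gamma^m/2$, and $\ell_\omega\le S$ on $\mathcal K_1$. So on $\mathcal K_1$ the first $2W$ forms sum to at most $4W\gamma^{-m}S/N\le2\gamma S$, while $D_a\ge4\gamma S$. It follows that

$$\lambda_l>0\ \text{ on }\mathcal K_c\quad\text{for every stream }l\text{ and every }c>1. \tag{5}$$

*Gains and noise.* By (4) and (5), the linear function $\lambda_l\circ R$ has a positive minimum $b_l$ on $\mathcal X_+\times\mathcal X_-$. By linear programming duality, $\lambda_l\circ R-b_l$ agrees on this polytope with a nonnegative rational combination of the constraint functions $\ell_\omega(\mathbf v_a)$. Hence

$$\lambda_l(R(\mathbf v_+,\mathbf v_-))=b_l+\sum_a\sum_{i\in\mathcal I_a}A_{li}\lambda_i(\mathbf v_a)\quad\text{on }\mathcal X_+\times\mathcal X_-, \tag{6}$$

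with $A_{li}\ge0$. Each constraint is carried by two streams, so its multiplier can be placed on a stream other than $l$. Thus $A_{ll}=0$, and $(\mathbf A,\mathbf b)$ is a network.

*Dynamics.* Define the power vector $E(\mathbf u)$ by $E_l(\mathbf u)=\lambda_l(\mathbf v_a(\mathbf u))$ for $l\in\mathcal I_a$. It is positive and meets both budgets with equality. By (3) and (6),

$$f_l(E(\mathbf u))=\frac{2\lambda_l(\boldsymbol\pi_{\sigma(\mathbf u)})}{1-g(\mathbf u)^2},\qquad e_a(E(\mathbf u))=\frac{1-g(\mathbf u)^2}{2\,(1-ag(\sigma(\mathbf u)))}. \tag{7}$$

The product of these two quantities is $E_l(\sigma(\mathbf u))$. Also, $\tau(E(\mathbf u))\le e_a(E(\mathbf u))$, because a minimum of ratios is at most the ratio of the sums. For at least one $a$, the denominator of $e_a$ in (7) is at least 2.

If $g(\mathbf 0)=0$, then $f(E(\mathbf 0))=2E(\mathbf 0)$. So $E(\mathbf 0)$ is also fixed by the completely coordinated iteration, and it must equal $\mathbf p_*$.

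Finally, the values $\ell_\omega(\mathbf v)$ determine $S(\mathbf v)$, and then $\mathbf v$, linearly. Hence $\mathbf v=\mathbf v_+(\mathbf u)$ is a linear function of $E(\mathbf u)$, and $u_i=\sum_{|\omega|=m}\omega_i\mathbf v[\omega]/S(\mathbf v)$. We have proved the following.

**Theorem 1:** From $g$, $\theta$ and a rational $\mathbf u^0\in\mathcal U$, one can compute a rational two-cell network with $N$ users per cell, where $N$ depends only on $m$ and $\theta$. It comes with an injective Lipschitz map $E$ from $\mathcal U$ to power vectors such that:

1. $E(\mathbf u^0)=\mathbf 1/N$, and the uncoordinated iteration sends $E(\mathbf u)$ to $E(\sigma(\mathbf u))$.
2. The entries of $\mathbf u$ are ratios of linear forms in $E(\mathbf u)$, with a common denominator.
3. If $g(\mathbf 0)=0$, then $E(\mathbf 0)=\mathbf p_*$, $\tau_*=1/2$, and $\tau(E(\mathbf u))\le(1-g(\mathbf u)^2)\tau_*$.

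## IV. Universality and Undecidability

### A. Polynomial Maps

A multi-affine recurrence produces one number per step, cannot square a variable, and has no clock. We overcome this by making it write self-synchronizing frames that hold many copies of the simulated state. The clock must also be able to stop, since a running clock prevents convergence. We therefore store the state as ratios of samples. These ratios remain exact while the amplitude of the clock varies.

**Theorem 2:** Fix a polynomial map $\Phi:\mathbb R^d\to\mathbb R^d$ with rational coefficients and $\epsilon\in(0,1)$. There are integers $N$ and $T$ with the following property. From a rational $\mathbf x^{(0)}$ in the unit cube, one can compute a rational two-cell network with $N$ users per cell whose uncoordinated iteration, started from equal powers, behaves as follows. Write $\mathbf x^{(k+1)}=\Phi(\mathbf x^{(k)})$.

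- (a) Suppose $\|\mathbf x^{(k)}\|\le1$ for all $k$. Then each coordinate of $\mathbf x^{(k)}$ is a fixed ratio of linear forms in $\mathbf p^{(kT)}$. The powers do not converge, and $\tau(\mathbf p^{(n)})\le\epsilon\tau_*$ for more than half of any $T$ consecutive values of $n$.
- (b) Suppose $\|\mathbf x^{(k)}\|\ge2$ for some $k$. Then $\mathbf p^{(n)}\to\mathbf p_*$ geometrically.

Alternatively, a single network serves all real $\mathbf x^{(0)}$ in the cube, with $\mathbf p^{(0)}$ given by a fixed rational function of $\mathbf x^{(0)}$ with rational coefficients.

*Proof:* See Appendix A.

*Remark 1:* Apply the last statement to $(w,c)\mapsto(2w^2+c,\,c)$ on $\mathbb C^2=\mathbb R^4$, starting from $w=0$. This gives one two-cell network and a family of initial powers indexed by $c\in[-1,1]^2$. The iteration fails to converge exactly when $2c$ lies in the Mandelbrot set.

### B. Undecidability of Convergence

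**Theorem 3:** Fix $\epsilon\in(0,1)$. There are integers $N$ and $T$, and an algorithm that turns a Turing machine into a rational two-cell network with $N$ users per cell, such that the uncoordinated iteration from equal powers satisfies the following.

- If the machine halts, then $\mathbf p^{(n)}\to\mathbf p_*$ geometrically.
- Otherwise $\mathbf p^{(n)}$ does not converge, and $\tau(\mathbf p^{(n)})\le\epsilon\tau_*$ for more than half of any $T$ consecutive values of $n$.

Hence convergence from equal powers is undecidable. There is also one fixed two-cell network for which convergence from a given rational initial vector is undecidable.

*Proof:* See Appendix B.

*Remark 2:* Even among the instances that converge geometrically to $\mathbf p_*$, the transient has no computable bound. Suppose that for those instances we could compute, by an algorithm that terminates on every network, a time after which $\tau(\mathbf p^{(n)})>\epsilon\tau_*$. Simulating $T$ steps past that time in rational arithmetic would then decide the halting problem.

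## V. Application to Multicell Coordination

Theorem 3 shows that the convergence guarantee of [1] does not survive the loss of a single directed ENF exchange.

**Theorem 4:** Fix $J\ge2$ and any coordination pattern that is not complete. Given a rational $J$-cell network, it is undecidable whether (2) converges from equal powers.

*Proof:* Relabel the stations so that $2\notin\mathcal N_1$, and place the network of Theorem 3 in cells 1 and 2. All powers are at most one, so $1/e_j$ lies between $\sum_{l\in\mathcal I_j}f_l(\mathbf 0)$ and $\sum_{l\in\mathcal I_j}f_l(\mathbf 1)$.

Multiply all priorities in cell 2 by a rational constant so large that $e_2<e_1$ always holds. This does not change the uncoordinated iteration. Give every other cell one user that neither causes nor receives interference, with $b_l$ so small that its ENF always exceeds $e_1$.

Stations 1 and 2 now select their own ENFs in (2), so they follow the uncoordinated iteration. All other powers are continuous functions of the previous powers in these two cells. The whole network therefore converges exactly when the two cells do. ∎

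The construction so far uses interference within cells. A base station may remove this by serving users with orthogonal channels. In the realization of Section II, the beams are then maximum ratio beams, the type used in the simulations of [1]. This postpones undecidability by exactly one cell.

**Theorem 5:** Suppose $A_{li}=0$ whenever $l$ and $i$ lie in the same cell. With two cells, the uncoordinated iteration converges from every initial point. With three cells and rational data, its convergence from equal powers is undecidable.

*Proof:* Consider two cells. After one step, the powers in each cell sum to one. From then on, the next vector of cell 1 is proportional to $\mathbf M_1\mathbf p_2$, where $\mathbf M_1=\mathbf A_{12}+\mathbf b_1\mathbf 1^{\mathsf T}$ is a positive matrix. Define $\mathbf M_2$ in the same way. The even and the odd iterates of cell 1 are both power iterations of $\mathbf M_1\mathbf M_2$, so both tend to its normalized Perron vector. The same argument applies to cell 2.

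For three cells, add a cell 0 to the construction of Section III. Build its polytope $\mathcal X_0$ and its forms as before, using

$$D_0=S,\qquad \mathbf v_0(\mathbf u)=\boldsymbol\pi_{\mathbf u},\qquad \mathbf v[\omega]-\tfrac32\gamma^{|\omega|}S(\mathbf v)\ \text{ in place of }\ell_\omega(\mathbf v).$$

The estimates preceding (5) still hold. Hence the forms of cell 0 are positive on $\mathcal K_2$, and $\mathcal X_0\subset\mathcal K_{3/2}$.

By (4) and duality, we can realize $f_l=\lambda_l(R(\mathbf v_+,\mathbf v_-))$ in cell 0 using interference from cells $\pm$ only. By (5) with $c=3/2$, we can realize $f_l=\lambda_l(\mathbf v_0)$ in cells $\pm$ using interference from cell 0 only. All noise terms are positive.

Starting from equal powers, at time $n$ cells $\pm$ encode $\sigma^{\lfloor n/2\rfloor}(\mathbf u^0)$ and cell 0 encodes $\sigma^{\lceil n/2\rceil}(\mathbf u^0)$. So the three cells converge exactly when the two-cell network with the same $g$ and $\mathbf u^0$ does. The networks of Theorem 3 are of this form. ∎

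TABLE I: Convergence of (2) from equal powers

| Cells | ENF exchange | In-cell interference | Convergence |
|---|---|---|---|
| Any number | Complete | Allowed | Always [1] |
| At least 2 | Any incomplete pattern | Allowed | Undecidable |
| 2 | None | Absent | Always |
| 3 | None | Absent | Undecidable |

## VI. Conclusion

With arbitrary gains, the convergence theorem for coordinated max-min SIR power control extends to no incomplete coordination pattern. Nor can it be replaced by an exact algorithmic test for convergence from equal powers. A second normalization factor already lets the iteration simulate polynomial maps and Turing machines.

Our networks are very large, their gains are tuned without regard to geometry, and the simulation needs exact arithmetic. The results therefore do not conflict with the good numerical behavior reported in [1]. We leave open how few users suffice, and whether convergence from *every* initial point is also undecidable.

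## Appendix

### A. Proof of Theorem 2

The proof uses three classical tools: polarization as in Bernstein approximation, majority voting as in von Neumann [14], and a synchronization word as in comma-free codes [15]. Fix a rational $\eta$ with $0<\eta\le\epsilon/16$.

*Step 1: Amplitude control.* Let $r=\max(1,\deg\Phi)$. For $\mathbf z=(z_0,\dots,z_d)$, define the homogeneous polynomial map

$$\Psi(\mathbf z)=z_0^r\big(1,\Phi(z_1/z_0,\dots,z_d/z_0)\big).$$

For every real $h$, we have $\Psi(h(1,\mathbf x))=h^r(1,\Phi(\mathbf x))$. Choose $C$ with $\|\Psi(\mathbf z)\|\le C\|\mathbf z\|$ on the unit cube.

Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to 0 up to $1/2$ and equal to 1 from $3/4$ on. Put $\rho_0(\mathbf z)=(1-2\eta)\varphi(z_0)/\|\Psi(\mathbf z)\|$ for $z_0\ge1/2$, and $\rho_0=0$ otherwise. This function is continuous, because $\|\Psi(\mathbf z)\|\ge|z_0|^r$.

By the Weierstrass theorem, some rational polynomial $\rho$ satisfies $|\rho-\rho_0|\le\eta/C$ on the cube. Let $Q=\rho\Psi$, with components $Q_0,\dots,Q_d$. Then $\|Q-\rho_0\Psi\|\le\eta\|\mathbf z\|$, so on the cube

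$$\|Q(\mathbf z)\|\le1-\eta, \tag{8}$$

$$\|Q(\mathbf z)\|\le\eta\|\mathbf z\|\quad\text{if }z_0\le1/2, \tag{9}$$

$$Q_0(h(1,\mathbf x))\ge1-3\eta\quad\text{if }\tfrac34\le h\le1,\ \|\mathbf x\|\le1,\ \|\Phi(\mathbf x)\|\le1. \tag{10}$$

*Step 2: Removing powers.* Replace each $z_j$ by a group of $M\ge\deg Q$ variables. In $Q_i$, replace each power $z_j^e$ by the average of all products of $e$ distinct variables of group $j$. The resulting polynomial $\tilde Q_i$ is multi-affine. It equals $Q_i(\mathbf z)$ when each group $j$ consists of copies of $z_j$.

At a vertex, such an average differs from the $e$th power of the group mean by at most $e^2/M$. Indeed, $e$ samples with replacement contain a repetition with probability at most $e^2/(2M)$. So at every vertex, $\tilde Q_i$ is within $O(1/M)$ of $Q_i$ evaluated at the group means. By (8), we can fix $M$ so that $|\tilde Q_i|\le\theta:=1-\eta/2$ on the cube for all $i$.

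*Step 3: The recurrence.* Let $H=(d+1)M+2$ and $T=2H+1$. Frame $k$ consists of the samples $y_{(k-1)T+t}$ for the slots $t=0,\dots,T-1$. There are three kinds of slot.

- Slots $0,\dots,H$ are *markers*, with signs $\mu_t=1$ for $t<H$ and $\mu_H=-1$. The *height* of a marker sample is $\mu_t$ times its value.
- Slots $H+1$ and $2H$ are *idle*.
- The remaining $(d+1)M$ slots hold *data*, with $M$ slots for each of $z_0,\dots,z_d$.

Choose an odd $K$ with $2e^{-K/8}\le\eta/(2H+2)$. Let $\mathrm{Maj}$ be the multi-affine extension of the majority of $K$ signs. It is odd and bounded by one on the cube. By Hoeffding's inequality, it is at least $1-2e^{-K/8}$ when all its arguments lie in $[1/2,1]$.

Let $m=(2K+2)T$. For each residue $j$ modulo $T$, let $\alpha_j$ be $\mathrm{Maj}$ of the $K$ variables $u_i$ with $i\equiv j$ and $2T<i\le(K+2)T$. Define $\alpha_j'$ in the same way from the range $(K+2)T<i\le m$. Set

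$$s_t=\prod_{j=0}^H\left(\frac{1+\mu_j\alpha_{t-j}}2\cdot\mu_j\alpha'_{t-j}\right),\qquad g=\sum_{t=0}^{T-1}s_t\,g_t. \tag{11}$$

Here $g_t=0$ for an idle slot, $g_t=\mu_t\tilde Q_0$ for a marker, and $g_t=\tilde Q_i$ for a data slot of $z_i$. The argument of $g_t$ that corresponds to data slot $j$ is $u_{T+t-j}$. Its index lies between 1 and $2T$.

The factors of each term in (11) use disjoint variables, so $g$ is multi-affine. Also $g(\mathbf 0)=0$, and $|s_t|\le1$ on the cube.

At a vertex, at most one $s_t$ is nonzero. To see this, note that $s_t\ne0$ forces $\alpha_{t-j}=\mu_j$ for all $j$. Two distinct slots can be ordered so that $t'\equiv t+i$ with $1\le i\le H$. Then $s_{t'}\ne0$ forces $\alpha_{t-(H-i)}=-1$, whereas $s_t\ne0$ forces it to be $+1$. Hence $|g|\le\theta$ on the cube.

*Step 4: The frames.* Let $\mathbf u^{(n)}=(y_{n-1},\dots,y_{n-m})$ and $y_n=g(\mathbf u^{(n)})$. The initial window consists of frames $0,-1,\dots,-(2K+1)$. Fill each with zero idle samples, marker heights $1-\eta$, and copies of $\mathbf z^{(0)}=(1-\eta)(1,\mathbf x^{(0)})$. Then $\mathbf u^{(0)}\in\mathcal U$.

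Suppose that all earlier idle samples vanish, and consider the computation of slot $t$ in frame $k\ge1$. The factor $\alpha'_{t'-j}$ reads only samples in slot $t-t'+j$ modulo $T$. The idle slots cut the cycle of slots into arcs of lengths $H+1$ and $H-2$. So for $t'\ne t$, the $H+1$ consecutive slots $t-t'+j$ include an idle one, and $s_{t'}=0$ exactly. The new sample is therefore $s_tg_t$. In particular, idle samples remain zero.

The factors of $s_t$ read only markers of earlier frames. If all of these have height at least $1/2$, then $s_t\ge1-\eta$ by the choice of $K$.

If $t$ is a data slot, then $1\le t-j\le T-1$ for every marker $j$. Thus $\alpha_{t-j}$ reads marker $j$ of frames $k-2,\dots,k-K-1$, and $\alpha'_{t-j}$ reads it in the $K$ frames before those. These samples do not depend on $t$. So all data slots of frame $k$ have the same value of $s_t$, which we call $c_k$.

By induction, the data slots of frame $k$ hold copies of one vector $\mathbf z^{(k)}$, and

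$$\mathbf z^{(k)}=c_kQ(\mathbf z^{(k-1)}),\qquad\text{height of marker }t=c_{k,t}\,Q_0(\mathbf z^{(k-1)}). \tag{12}$$

The factors $c_k$ and $c_{k,t}$ have modulus at most one. They are at least $1-\eta$ if all marker heights in earlier frames are at least $1/2$. By homogeneity of $\Psi$, we always have $\mathbf z^{(k)}=h_k(1,\mathbf x^{(k)})$ for some real $h_k$. Also $\|\mathbf z^{(k)}\|\le1$.

*Step 5: The two cases.* Apply Theorem 1 with $\mathbf u^0=\mathbf u^{(0)}$. The iteration from equal powers is then $\mathbf p^{(n)}=E(\mathbf u^{(n)})$.

In case (a), (10) and (12) show inductively that $h_k$ and all marker heights are at least $1-4\eta\ge3/4$. Thus $x_i^{(k)}=z_i^{(k)}/z_0^{(k)}$ is a ratio of two fixed entries of $\mathbf u^{(kT)}$, and hence of two linear forms in $\mathbf p^{(kT)}$. Every frame contains a zero and a sample of modulus at least $3/4$, so $\mathbf u^{(n)}$ does not converge. Neither does $\mathbf p^{(n)}$, since $E$ is a continuous injection of a compact set. At the $H+1>T/2$ marker times of each period,

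$$\tau(\mathbf p^{(n)})\le(1-y_n^2)\tau_*\le8\eta\tau_*\le\epsilon\tau_*.$$

In case (b), $\|\mathbf x^{(k)}\|\ge2$ forces $|h_k|\le1/2$. By (9), $\|\mathbf z^{(k+1)}\|\le\eta$, and (9) then applies to every later frame. By (12), all samples of frame $k+i$ have modulus at most $\eta^i$. So $\mathbf u^{(n)}\to\mathbf 0$ and $\mathbf p^{(n)}\to E(\mathbf 0)=\mathbf p_*$ geometrically.

The objects $g$, $N$ and $T$ depend only on $\Phi$ and $\epsilon$. For the last statement of the theorem, apply Theorem 1 with $\mathbf u^0=\mathbf 0$ and start from $E(\mathbf u^{(0)})$. ∎

### B. Proof of Theorem 3

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and halts if there is none. We use the following fact, obtained by applying Conway's translation [16] to a universal register machine [17]. There are a fixed program and a computable map from Turing machines to positive integers $\nu$ such that the program halts from $\nu$ exactly when the machine halts. Fix this program.

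We need a polynomial map that simulates it inside the unit cube. Related simulations appear in [7], [9] and [10], and the use of Collatz-type iterations follows [7]. We prove the version required here for completeness.

**Lemma 1:** There are a polynomial map $\Phi:\mathbb R^3\to\mathbb R^3$ with rational coefficients and a rational $\bar q\in[-1,1]$ with the following property. The orbit of $(\bar q,2^{-\nu-1},1/2)$ reaches norm at least 2 if the program halts from $\nu$, and stays in the unit cube otherwise.

*Proof:* Let $\Delta$ be the product of the reduced denominators of the program. The residue $r$ of the current integer modulo $\Delta$ determines whether the program halts and, if not, which reduced fraction $a_r/b_r$ it applies. The following two-counter machine, started at $(\mathsf U_0,\nu,0)$, therefore runs the program:

$$\begin{aligned}
(\mathsf U_r,c_1,c_2)&\to(\mathsf U_{r+1\bmod\Delta},\,c_1-1,\,c_2+1)&&\text{if }c_1>0,\\
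(\mathsf U_r,0,c_2)&\to(\mathsf V_r,0,c_2)&&\text{or halt, according to }r,\\
(\mathsf V_r,c_1,c_2)&\to(\mathsf V_r,\,c_1+a_r,\,c_2-b_r)&&\text{if }c_2>0,\\
(\mathsf V_r,c_1,0)&\to(\mathsf U_0,c_1,0).
\end{aligned}$$

Call the second rule a *reset* of counter 1, and the fourth a reset of counter 2. A *sweep* is a maximal run of $\mathsf U$-states or of $\mathsf V$-states. Each sweep ends with a reset, and the two counters are reset alternately. Within a sweep, neither counter repeats a value.

Give the states $s$ distinct rational codes $q_s\in[-1/2,1/2]$, and let $\bar q$ be the code of $\mathsf U_0$. Choose $0<\delta\le1/2$ so that the intervals $|q-q_s|\le\delta$ are disjoint. We say that $(q,x_1,x_2)$ *represents* $(s,c_1,c_2)$ if

$$|q-q_s|\le\delta,\qquad x_i=2^{-c_i-1}e^{\xi_i},\qquad|\xi_i|\le0.1.$$

Then $x_i\in[0.4,0.6]$ if $c_i=0$, and $x_i\in[0,0.3]$ otherwise. The products of these intervals with the state intervals are disjoint closed boxes in the unit cube. Each box determines which rule applies.

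On each box, let $\Gamma^0$ be the code of the next state, or 3 for a halt. Let $\Lambda_i^0=1/(2x_i)$ if counter $i$ is reset. Otherwise let $\Lambda_i^0=2^{-t}$, where $t$ is the increment of counter $i$. Put $w=|q-q_s|+x_1+x_2\le2$ and $\zeta=\min(1/100,\delta/2)$. We claim that there are rational polynomials $\Gamma,\Lambda_1,\Lambda_2$ such that, on every box,

$$|\Gamma-\Gamma^0|\le\zeta w,\qquad|\ln(\Lambda_i/\Lambda_i^0)|\le\zeta w. \tag{13}$$

Extend each of $\Gamma^0,\Lambda_1^0,\Lambda_2^0$ smoothly to $\mathbb R^3$. Approximate the extension and its gradient uniformly on the cube by a rational polynomial. The errors at the finitely many points $(q_s,0,0)$ are rational and arbitrarily small. Cancel them with a Lagrange polynomial in $q$, which keeps the gradient error arbitrarily small. By the mean value theorem, the error on each box is then at most an arbitrarily small multiple of $w$. Since the $\Lambda_i^0$ are bounded away from zero on the boxes, (13) follows.

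Set $\Phi=(\Gamma,\,x_1\Lambda_1,\,x_2\Lambda_2)$. The initial point represents $(\mathsf U_0,\nu,0)$ with no error. Suppose that the orbit represents the machine at times $0,\dots,k$, and write $w_j$ for the value of $w$ at time $j$. If step $k$ halts, the next $q$ is at least $3-2\zeta>2$. Otherwise the next state error is at most $\zeta w_k\le\delta$, and it remains to bound $\xi_i$.

Let $k_1\le k$ be the last step at which counter $i$ was reset, or 0 if there is none. A reset erases the previous value of $\xi_i$. So by (13), at time $k+1$,

$$|\xi_i|\le\zeta\Sigma,\qquad\text{where }\Sigma=\sum_{j=k_1}^kw_j.$$

The times $k_1,\dots,k$ meet at most three sweeps. Within each, the values of $x_1+x_2$ sum to at most $2e^{0.1}\sum_{c\ge0}2^{-c-1}<3$. By (13), the state errors at these times sum to at most $\delta+\zeta\Sigma$. Hence $\Sigma\le9+\delta+\zeta\Sigma$, which gives $\Sigma<10$ and $|\xi_i|\le0.1$. This completes the induction. ∎

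Given a Turing machine, compute $\nu$ and apply Theorem 2 to the fixed map $\Phi$ of Lemma 1 with $\mathbf x^{(0)}=(\bar q,2^{-\nu-1},1/2)$. A halting machine gives case (b), and any other machine gives case (a). The single-network form of Theorem 2 gives the last assertion of Theorem 3. ∎
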